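# Competition May Leave Only One Feature of an AI Unexplained

Claude

*Autonomous unpublished manuscript*

**Abstract**

An eXplainable AI (XAI) system can explain some of the features behind a decision and omit others. We ask how many features competing firms omit, and which ones. Building on the duopoly of Mohammadi et al. (2022), we let firms choose, at no cost, an XAI level for each of $n$ features before they set prices. Suppose the firms have equal quality and the same XAI method, and customers' needs for explanation are independent and uniform across features. For every $n$ and all feature weights, we find all pure-strategy equilibria. One firm explains everything. The other explains everything except a single, most important feature. In this setting, mandating any number of explained features short of all has no effect. The optional standard that is best for consumers caps only the most important feature. The proof rests on a sharp bound for the profit of the weaker firm. We also treat independent, identically distributed log-concave needs, which allow different XAI methods. There the amount withheld is bounded independently of $n$ in every equilibrium, pure or mixed.

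## 1. Introduction

A lender's AI may score an application on dozens of features. One applicant wants to know how her credit history was used, while another cares about his employment record. Mohammadi, Malik, Derdenger and Srinivasan (2022), henceforth MMDS, introduce the XAI level through such an example, as the number of features explained. Their model then represents the level by one number and the customer's need by one coordinate. They leave the number of explained features to future research.

We keep the features separate and ask: *what does competition leave unexplained?* Firms that explain the same things sell identical products and earn nothing, so something will be withheld. One might expect a firm to withhold more as the AI grows more complex. One might also expect the two firms to specialize, each explaining what the other omits.

Neither happens in our baseline model, which has equal qualities, a common XAI method, and independent uniform needs. In every pure-strategy equilibrium, **exactly one firm withholds exactly one feature, and it is a most important one** (Theorem 1). The result holds for any number of features and any weights. It extends to any feature-by-feature menu of levels that a policy-maker may permit.

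This has two consequences for policy in the baseline model. First, **a mandate to explain at least $k<n$ features has no effect**. Second, **the best optional standard for consumers stops short of full explanation on the most important feature and on no other**, provided that feature is unique.

Uniformity is needed for the exact count, but not for the absence of growth in $n$. With i.i.d. log-concave needs, **the amount withheld is bounded independently of the number of features** (Theorem 2). This covers mixed equilibria and firms with different XAI methods.

## 2. Background

### 2.1. Features and XAI Regulations

MMDS distinguish mandatory XAI, which fixes the level, from optional XAI, which offers a level that firms may decline. With many features, either lever can vary by feature. A third lever also appears: the policy-maker can require a number of explained features without naming them. We refer throughout to the 2022 version of MMDS.

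### 2.2. Literature

Our game is one of vertical differentiation (Shaked and Sutton, 1982) in many dimensions. Vandenbosch and Weinberg (1995) find that firms with two attributes of equal range differentiate maximally on one and not at all on the other. Lauga and Ofek (2011) show that, when quality is cheap, firms use the attribute with the larger range. The case $n=2$ of Theorem 1 with interval menus is essentially due to these papers.

Barigozzi and Ma (2018) allow any number of qualities and general independent tastes. They characterize prices and the marginal effects of qualities, and the derivative in Appendix A3 is a calculation of that kind. For horizontal attributes, Ansari et al. (1998) study two and three dimensions. Irmen and Thisse (1998) obtain a global max-min equilibrium in $n$ dimensions when one attribute is sufficiently dominant.

We know of no earlier result that finds all pure equilibria of the vertical game in arbitrary dimension with arbitrary weights. Theorem 1 needs no dominant attribute and rules out all deviations, local or not. The idea that adding independent valuations makes customers more alike is familiar from bundling (Bakos and Brynjolfsson, 1999; Zhou, 2017). Proposition 1 gives a sharp bound of this kind for the weaker firm.

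## 3. Theoretical Model

Two firms, $i=1,2$, serve a unit mass of customers at zero cost. Each customer buys one unit. The AI has $n$ features with weights $t_1\ge\dots\ge t_n>0$. Firm $i$ chooses a price $p_i\ge0$ and a level $\xi_{ij}\in[0,1]$ for each feature $j$. A customer who buys from firm $i$ obtains

$$V-p_i-\sum_{j=1}^n t_j(1-\xi_{ij})\,w_{ij}, \tag{3.1}$$

where $w_{ij}\ge0$ is her need for an explanation of feature $j$ under firm $i$'s XAI method. Until Section 6.2 we assume:

**(U)** The firms use the same method, so $w_{1j}=w_{2j}=w_j$. The $w_j$ are independent and uniform on $[0,1]$.

For $n=1$ this is the 'min' case of MMDS at equal qualities, since their misfit $|x-1/2|$ is uniform. Their quality term $\theta q_i$, if costless and bounded, is simply one more coordinate. Section 6.1 restores their quality cost.

### 3.1. The Policy-Maker's Problem

The policy-maker chooses a nonempty compact menu $X_j\subseteq[0,1]$ for each feature. The *reach* of feature $j$ is $r_j=t_j(\max X_j-\min X_j)$, and $r=\max_j r_j$.

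Table 1. Policies as menus

| Policy | Menu $X_j$ | Reach $r_j$ |
|---|---|---|
| Unregulated | $[0,1]$ or $\{0,1\}$ | $t_j$ |
| Optional standard | $\{0,\bar\xi_j\}$ | $t_j\bar\xi_j$ |
| Mandatory floor | $[\underline\xi_j,1]$ | $t_j(1-\underline\xi_j)$ |
| Ban | $\{0\}$ | $0$ |

### 3.2. The Game

Firms first choose levels $\xi_{ij}\in X_j$ simultaneously. They observe these choices and then set prices simultaneously. We study subgame-perfect equilibria with pure prices.

Let $Z$ be a customer's utility from firm 1 minus her utility from firm 2, before prices. Under (U),

$$Z=\sum_j u_jw_j,\qquad u_j=t_j(\xi_{1j}-\xi_{2j}). \tag{3.2}$$

Write $F$, $f$, $m$ and $\sigma^2$ for the distribution function, density, mean and variance of $Z$. If $Z=0$, prices and profits are zero. Otherwise the following standard lemma applies (see Caplin and Nalebuff, 1991).

**Lemma 1.**

Let $Z$ have a log-concave density whose support contains $0$. Then there is a unique pure price equilibrium, and both profits are positive. Prices are $p_1=(1-F(z))/f(z)$ and $p_2=F(z)/f(z)$, where $z=p_1-p_2$ is the unique interior point of the support with

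$$zf(z)=1-2F(z). \tag{3.3}$$

If the median $M$ of $Z$ is nonnegative, then $0\le z\le M$ and $p_2\le 1/(2f(M))$.

We write $\Pi(Z)=(1-F(z))^2/f(z)$ for firm 1's profit. Firm 2 earns $\Pi(-Z)=F(z)^2/f(z)$. When $m\ge0$ we call firm 1 the *leader* and firm 2 the *follower*. All proofs are in the Appendix.

## 4. Equilibrium XAI

**Theorem 1.**

Assume (U) and $r>0$. Up to exchanging the firms, the pure-strategy equilibria are exactly the following.

- Firm 1 chooses the top of every menu.
- Firm 2 chooses the bottom of the menu for one feature $k$ with $r_k=r$, and the top of every other menu.

Prices are $(2r/3,\ r/3)$ and profits are $(4r/9,\ r/9)$.

Two forces produce this result, one acting on each firm.

### 4.1. The Follower

**Proposition 1.**

Let $Z$ have a log-concave density that is symmetric about $m\ge0$ and whose support contains $0$. The follower's profit $\pi=\Pi(-Z)$ satisfies

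$$m\,\pi\le\tfrac23\,\sigma^2, \tag{4.1}$$

with equality if and only if $Z$ is uniform on $[0,2m]$. Moreover,

$$\pi\le\frac1{4f(m)}\le\frac{\sqrt{12}\,\sigma}{4}. \tag{4.2}$$

The intuition is that the follower gains from disagreement among customers and loses from their average dislike of its product. Withholding another feature adds to both the variance and the mean. Under (U), if all $u_j\ge0$ and $u\ne0$, Eq. 4.1 gives

$$\Pi(-Z)\le\frac19\,\frac{\sum_j u_j^2}{\sum_j u_j}\le\frac19\max_j u_j. \tag{4.3}$$

A sum of two or more independent uniform variables is not uniform. So the two ends of Eq. 4.3 are equal exactly when a single $u_j$ is nonzero.

### 4.2. The Leader

A leader might still omit a feature that the follower explains, in order to soften competition. The next result says that this does not pay unless the feature is large relative to the spread of $Z$.

**Proposition 2.**

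Assume (U). Let $Z=R-bw_j$, where $b>0$ and $R$ is a linear combination of the other needs. If $m\ge0$ and $bf(m)\le 9/16$, then $\Pi(R)>\Pi(Z)$.

When $bf(m)>9/16$, the follower gains instead, by matching the leader wherever it is behind and taking the lead. Together these two deviations rule out specialization.

## 5. Regulatory Insights

In this section we assume (U) and use the equilibria of Theorem 1. Customers with $w_k<1/3$ buy from the follower. Compare this outcome with one in which both firms are at the top of every menu and prices are zero. Total welfare is lower by $r\int_0^{1/3}w\,dw=r/18$, and firms earn $5r/9$. Hence consumer surplus, measured relative to a ban, is

$$CS=\frac12\sum_j t_j\max X_j-\frac{11}{18}\,r. \tag{5.1}$$

### 5.1. Mandatory XAI

**Proposition 3.**

Let $X_j=\{0,1\}$ for all $j$, and require each firm to explain at least $k\le n-1$ features of its choice. The pure-strategy equilibria are the same as without the requirement.

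Naming the features can help. By Eq. 5.1, mandating the $k$ most important ones reduces the consumer loss from $\frac{11}{18}t_1$ to $\frac{11}{18}t_{k+1}$. Even this achieves nothing when weights are equal, because the follower moves to another feature. A common floor $\underline\xi$ on all features always multiplies the loss by $1-\underline\xi$.

### 5.2. Optional XAI

**Proposition 4.**

(a) Consumer surplus is lower under unregulated XAI than under a ban if and only if $t_1>\frac9{11}\sum_jt_j$.

(b) For $n\ge2$, the unique optional standard that maximizes consumer surplus is $\bar\xi_1=t_2/t_1$ and $\bar\xi_j=1$ for $j\ge2$.

Raising the top feature above the second mainly widens the gap between the firms, and they collect more in prices than customers gain. Part (b) thus gives an exact, feature-level version of the MMDS message that full explanation need not be the best optional policy.

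## 6. Costly Quality and Other Needs

### 6.1. Costly Quality

Add $\theta q_i$ to Eq. 3.1, where $\theta$ is uniform on $[0,1]$ and independent of the needs. Quality $q_i\ge0$ costs $\beta q_i^2$ and is chosen together with the XAI levels.

**Proposition 5.**

Assume (U) and $\beta r\le1/9$. There is an equilibrium in which both firms choose the top of every menu and $(q_1,q_2)=(2/(9\beta),\,0)$.

These are the qualities of the quality-dominated market in MMDS. The condition involves only the largest reach. It can therefore hold even when explanations in total are worth far more than quality.

### 6.2. Log-Concave Needs and Different XAI Methods

We return to equal qualities and replace (U) with a weaker assumption.

**(L)** The pairs $(w_{1j},w_{2j})$ are i.i.d. across features, with a log-concave law that may be supported on a line. The two coordinates have the same nondegenerate marginal, whose support has left endpoint $0$.

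This includes the 'max' case of MMDS applied to each feature, namely $(w_{1j},w_{2j})=(x_j,1-x_j)$ with $x_j$ uniform.

**Theorem 2.**

Assume (L) and $1\in X_j$ for all $j$. An equilibrium exists when firms may randomize their levels. There is a constant $K$, depending only on the law in (L), such that in every equilibrium each firm satisfies

$$\sum_j t_j(1-\xi_{ij})\le Kr\quad\text{almost surely.}$$

With equal weights and yes-or-no explanations, no firm omits more than $K$ features, however large $n$ is.

## 7. Conclusion

When needs are independent across features, customers agree more about the value of a long list of missing explanations than about a short one. A long list is then a poor way to differentiate. In the baseline model, the pure equilibria have a list with one entry, and it is a most important feature. A count of explained features would make this market look almost fully transparent. The relevant quantity for policy is the largest reach that the rules leave open.

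## 8. Suggestions for Future Work

Independence matters. If all $w_j$ equal one uniform variable, the game reduces to the case $n=1$, and the follower withholds everything. Intermediate correlation is open.

The exact count also depends on uniformity. With a common method, standard exponential needs and unit weights, a follower facing a transparent rival earns about $0.20$ by omitting one feature and about $0.24$ by omitting two. Our proof of Theorem 2 does not give an explicit $K$. Finally, we have not classified equilibria with costly quality.

## Appendix: Proofs

We use the following standard facts (Bobkov, 1999; Lovász and Vempala, 2007; Saumard and Wellner, 2014). Products and linear images of log-concave laws are log-concave. For a log-concave density $f$:

- $F$ and $1-F$ are log-concave, and $I(s)=f(F^{-1}(s))$ is concave on $(0,1)$.
- $\Pr(Z>m)\ge1/e$, and $E|Z-m|^3\le C\sigma^3$ for a universal constant $C$.
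- If log-concave laws converge weakly to the law of $Z$, their densities converge locally uniformly inside its support.

For any density, $\sup f\ge1/(\sqrt{12}\,\sigma)$ and $|M-m|\le\sigma$.

### A1. Proof of Lemma 1 and Price Formulas

By symmetry assume $\Pr(Z>0)>0$. Firm 1 can earn a positive profit against any $p_2\ge0$, so $p_1>0$ in equilibrium. Firm 2 can then earn a positive profit at price $p_1/2$, because $0$ is in the support. So $z$ is interior and the first-order conditions hold. They are also sufficient, since each profit is log-concave in the firm's own price.

The conditions say that $\phi(z)=z+F(z)/f(z)-(1-F(z))/f(z)$ vanishes. This function is continuous and strictly increasing, with $\phi(M)=M$. If $M=0$, the root is $0$. If $M>0$, then $\phi(z)<0$ for small $z>0$ because $f$ is bounded, so the root lies in $(0,M)$. The case $M<0$ is symmetric. The bound on $p_2$ holds because $F/f$ is nondecreasing. ∎

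Concavity of $I$ gives $f(M)\ge\frac12\sup f$. Therefore

$$\min(p_1,p_2)\le3.5\,\sigma,\qquad\max(p_1,p_2)\le|M|+3.5\,\sigma. \tag{A.1}$$

Profits are continuous in the XAI levels. Where $Z\ne0$, this follows from convergence of the densities and strict monotonicity of $\phi$. Where $Z=0$, it follows from Eq. A.1.

We record two formulas under (U). First, let $Z=aw_k-\sum_{j\ne k}b_jw_j$, with $a>0$, $b_j\ge0$ and $b=\sum b_j\le a$. On $[0,a-b]$ we have $F(z)=(z+b/2)/a$. So $z=(a-b)/3$ and

$$\Pi(Z)=\frac{(4a-b)^2}{36a}. \tag{A.2}$$

For $b=0$, prices are $(2a/3,a/3)$ and profits are $(4a/9,a/9)$.

Second, let $Z=aw_k+cw_j$ with $0<c\le a$. If $c\le a/2$, then $z=(a+c)/3$ and $\Pi(Z)=(4a+c)^2/(36a)$. If $c\ge a/2$, then $z=\sqrt{ac/2}$, $F(z)=1/4$ and $\Pi(Z)=9z/8\ge9a/16$. Hence, for all $a,c>0$,

$$\Pi(aw_k+cw_j)>\tfrac49\max(a,c). \tag{A.3}$$

### A2. Proof of Proposition 1

Eq. 4.2 follows from $F(z)\le1/2$, the bound $p_2\le1/(2f(m))$, and $f(m)=\sup f$. Eq. 4.1 is strict if $m=0$, so let $m>0$. Write $d=F(z)<1/2$, and abbreviate $f(z)$ to $f$. Then $\pi=d^2/f$ and $z=(1-2d)/f$.

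#### A2.1. Reduction to an affine function

We use the usual comparison with a log-affine density. Since $I$ is concave and symmetric about $1/2$, it has a supporting line at $d$ with slope $\kappa\ge0$:

$$I(s)\le I_0(s):=f+\kappa(s-d),\qquad I_0(0)\ge0.$$

For $0<s\le1/2$, put $Y(s)=\int_s^{1/2}1/I$ and $Y_0(s)=\int_s^{1/2}1/I_0$. Then $Y(s)=m-F^{-1}(s)$, so

$$\sigma^2=2\int_0^{1/2}Y^2,\qquad m=z+Y(d).$$

Define $\sigma_0^2$ and $m_0$ by the same formulas with $Y_0$ in place of $Y$.

The difference $h=Y-Y_0$ is nonnegative and nonincreasing. Also $Y_0(s)\ge(d-s)/f$ for $s\le d$. Thus

$$\sigma^2-\sigma_0^2\ge4\int_0^dY_0h\ge4h(d)\frac{d^2}{2f}=2\pi(m-m_0).$$

Consequently,

$$\tfrac23\sigma^2-\pi m\ \ge\ \left(\tfrac23\sigma_0^2-\pi m_0\right)+\tfrac16\left(\sigma^2-\sigma_0^2\right). \tag{A.4}$$

The last term is nonnegative, and it vanishes only if $Y=Y_0$.

#### A2.2. The case $\kappa=0$

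Here $\sigma_0^2=1/(12f^2)$ and $m_0=3(1-2d)/(2f)$. So

$$\tfrac23\sigma_0^2-\pi m_0=\frac{1-27d^2(1-2d)}{18f^2}\ge0$$

by the AM–GM inequality, with equality only at $d=1/3$. Equality in Eq. 4.1 therefore requires $Y=Y_0$ and $d=1/3$. This means that $Z$ is uniform on $[0,2m]$, and that law does give equality.

#### A2.3. The case $\kappa>0$

Rescale $Z$ so that $\kappa=1$. Then $Y_0(s)=\ln(I_0(1/2)/I_0(s))$. Put

$$y=Y_0(d)>0,\qquad P=d/f\in(0,1],\qquad E=e^y-1-y-y^2/2.$$

Since $I_0(1/2)=fe^y$, we have $1-2d=2f(e^y-1)$. Hence

$$\pi m_0=fP^2(2E+3y+y^2).$$

Split the integral for $\sigma_0^2$ at $d$, and substitute $s=d-fv$ on $[0,d]$. This gives

$$\frac{\sigma_0^2}{2f}=2E+\int_0^P\big(y-\ln(1-v)\big)^2dv\ \ge\ 2E+\int_0^P\Big(y+v+\frac{v^2}2\Big)^2dv.$$

Therefore

$$\frac3{4f}\Big(\tfrac23\sigma_0^2-\pi m_0\Big)\ge\Big(2-\tfrac32P^2\Big)E+\Big(P-\tfrac34P^2\Big)y^2+\Big(\tfrac13P^3-\tfrac54P^2\Big)y+\frac{P^3}3+\frac{P^4}4+\frac{P^5}{20}.$$

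Use $E\ge y^3/6$ and write $y=Px$. The right side is at least $P^3\Psi(P,x)$, where

$$\Psi(P,x)=\tfrac13\big(x-\tfrac12\big)^2(x+4)+P\Big(\tfrac14+\tfrac x3-\tfrac34x^2\Big)+P^2\Big(\tfrac1{20}-\tfrac{x^3}4\Big).$$

If $x\le0.6$, the coefficients of $P$ and $P^2$ are at least $0.18$ and $-0.004$, so $\Psi>0$.

If $x>0.6$, then $\Psi$ is concave in $P$ and $\Psi(0,x)\ge0$. Using $x^3\ge3x-2$,

$$12\,\Psi(1,x)=x^3+3x^2-11x+7.6\ge3x^2-8x+5.6>0.$$

So $\Psi>0$ for all $P\in(0,1]$. By Eq. A.4, the inequality is strict in this case. ∎

### A3. Proof of Proposition 2

Since $m\ge0$, the mean $c=ER$ is positive. If $R=aw_k$, then $a\ge b$ and Eq. A.2 gives the claim.

Otherwise $R$ has a continuous log-concave density $g$ that is symmetric about $c$. Let $G$ be its distribution function. We show that $\Pi(R-\lambda w_j)$ has a negative derivative for $0<\lambda\le b$. Continuity at $\lambda=0$ then finishes the proof.

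#### A3.1. The derivative

The variable $R-\lambda w_j$ has distribution function and density

$$F=\int_0^1G(z+\lambda v)\,dv,\qquad f=\frac{G(z+\lambda)-G(z)}{\lambda}.$$

Both are continuously differentiable in $(z,\lambda)$. From now on, evaluate them at the equilibrium $z$. By Lemma 1, $0\le z\le c-\lambda/2$ and $F\le1/2$.

Put $\ell=g(z)$ and $\rho=g(z+\lambda)$. The midpoint of $[z,z+\lambda]$ is at most $c$. Since $g$ is symmetric and unimodal, the partial derivatives satisfy

$$f_z=\frac{\rho-\ell}\lambda\ge0,\qquad f_\lambda=\frac{\rho-f}\lambda,\qquad F_\lambda=\int_0^1v\,g(z+\lambda v)\,dv\ge\frac f2.$$

Differentiating Eq. 3.3 gives $z'=-(zf_\lambda+2F_\lambda)/(3f+zf_z)$. Differentiating $\Pi=(1-F)^2/f$ gives

$$\Pi'=-2p_1(F_\lambda+fz')-p_1^2(f_\lambda+f_zz').$$

Substitute for $z'$, and use $p_1-z=p_2$ and $f\cdot(p_1+2p_2)=1+F$. We obtain

$$-\frac{3f+zf_z}{p_1}\,\Pi'=2F_\lambda(f-p_2f_z)+(1+F)f_\lambda. \tag{A.5}$$

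We claim that $f-p_2f_z>0$. This is clear if $f_z=0$. Otherwise, log-concavity bounds the density at each $x\le z$ by $fe^{(x-z)f_z/f}$. Integrating over the bounded support gives $F<f^2/f_z$, which is the claim.

If $\rho\ge f$, Eq. A.5 is therefore positive. In general, put $\omega=\lambda f$. Since $2F_\lambda\ge f$, the right side of Eq. A.5 is at least $D/\lambda$, where

$$D=\omega f-F(\rho-\ell)-(1+F)(f-\rho).$$

It remains to show that $D>0$ when $\rho<f$.

#### A3.2. The case $\rho<f$

Here $g$ is not nondecreasing on $[z,z+\lambda]$. So $\delta=z+\lambda-c$ lies in $(0,\lambda/2]$. Let $\nu=\Pr(|R-c|\le\delta)$. Centered intervals have the largest probability, so

$$0<\nu\le\omega=\Pr(z\le R\le z+\lambda)\le\Pr(|R-c|\le b/2)\le\tfrac9{16}.$$

The last step is the hypothesis of the proposition. Also,

$$g(c-\delta)=\rho,\qquad G(c-\delta)=\frac{1-\nu}2,\qquad G(z)=\frac{1-\nu}2-(\omega-\nu).$$

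We now use twice that $g/G$ is nonincreasing. First, $\ell\ge\rho\,G(z)/G(c-\delta)$, so

$$\rho-\ell\le\frac{2\rho(\omega-\nu)}{1-\nu}. \tag{A.6}$$

Second, $\frac12=G(c)\le G(c-\delta)\exp\big(\delta\rho/G(c-\delta)\big)$. For $0<\nu\le9/16$, this gives

$$2\delta\rho\ge-(1-\nu)\ln(1-\nu)\ge\nu-\frac{\nu^2}2-\frac{\nu^3}6-\frac{\nu^4}{12(1-\nu)}>\nu-\tfrac23\nu^2.$$

Since $g\le\rho$ on $[z,c-\delta]$, we also have $(\lambda-2\delta)\rho\ge\omega-\nu$. Adding the two bounds,

$$x:=\frac\rho f=\frac{\lambda\rho}\omega>x_0:=1-\frac{2\nu^2}{3\omega}.$$

By Eq. A.6 and $F\le1/2$,

$$\frac Df\ge\omega-x\,\frac{\omega-\nu}{1-\nu}-\frac32(1-x).$$

The right side is strictly increasing in $x$. At $x_0$ it equals

$$\frac{\nu(\omega-\nu)(1-\omega-\nu/3)}{\omega(1-\nu)}\ge0.$$

Hence $D>0$. ∎

### A4. Proof of Theorem 1

#### A4.1. The stated profiles are equilibria

Any deviation by firm 2 leaves $0\le u_j\le r$ for all $j$. By Eq. 4.3 it earns at most $r/9$.

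A deviation by firm 1 gives $Z=aw_k-\sum_{j\ne k}b_jw_j$, with $0\le a\le r$ and $0\le b_j\le r$. Let $b=\sum b_j$ and $\pi=\Pi(Z)$. If $b\le a$, then $\pi\le4a/9$ by Eq. A.2.

If $b>a$, firm 1 is the follower. Put $W=12\sigma^2$, so that

$$W\le a^2+rb=a(a+r)+r(b-a).$$

Proposition 1, applied to $-Z$, gives $b-a\le W/(9\pi)$ and $W\ge16\pi^2$. Thus $W(1-r/(9\pi))\le a(a+r)$, and

$$16\pi(\pi-r/9)\le a(a+r). \tag{A.7}$$

This derivation holds for any $a\ge0$. For $a\le r$, the right side is at most $2r^2$. If $\pi\ge4r/9$, the left side would be at least $64r^2/27>2r^2$. So $\pi<4r/9$.

#### A4.2. There are no others

Take a pure equilibrium and label the firms so that $m\ge0$.

*Step 1: $u\neq0$.* Otherwise profits are zero, and any change in a level gives a positive profit by Lemma 1.

*Step 2: all $u_j\ge0$.* Suppose that $J=\{j:u_j<0\}$ is nonempty. Let $b=\min_{j\in J}|u_j|$. Firm 2 can match firm 1 on every feature outside $J$, which gives it the advantage $B=\sum_{j\in J}|u_j|w_j$.

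If $|J|=1$, this deviation earns $4b/9$. If $|J|\ge2$, then $EB\ge b$. The price $EB$ then sells to at least half the market, so the deviation earns at least $b/2$. In both cases, Eq. 4.2 gives

$$\tfrac49b\le\Pi(-Z)\le\frac1{4f(m)}.$$

So $bf(m)\le9/16$. By Proposition 2, firm 1 gains by matching firm 2 on a feature with $u_j=-b$. This is a contradiction.

*Step 3: exactly one $u_j$ is nonzero.* Let $a_j=t_j(\xi_{1j}-\min X_j)$, so that $u_j\le a_j$. Firm 2 can earn $a_j/9$ by choosing the bottom of menu $j$ and matching firm 1 elsewhere. By Eq. 4.3 and its equality case, $u$ has a single nonzero entry, and that entry is $u_k=a_k=\max_ja_j$.

*Step 4: firm 1 is at the top of every menu.* Raising $\xi_{1k}$ would raise its profit $4u_k/9$. Raising any other level would raise its profit by Eq. A.3. Hence $a_j=r_j$ for all $j$, and $u_k=r_k=r$. ∎

### A5. Proofs of Propositions 3 and 4

For Proposition 3, the equilibria of Theorem 1 satisfy the requirement, and removing strategies preserves them. For the converse, we check that the deviations in A4.2 remain available.

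- In Step 1, a firm can add a feature, or drop one if it already explains all $n$.
- Steps 2 and 4 only add features.
- In Step 3, firm 1's set of explained features strictly contains firm 2's. It therefore has at least $k+1$ elements, and firm 2 may copy it with one feature removed.

Proposition 4(a) is Eq. 5.1 with $\max X_j=1$ and $r=t_1$.

For (b), fix $r\in[0,t_1]$. Eq. 5.1 is uniquely maximized by $t_j\bar\xi_j=\min(t_j,r)$. The resulting function of $r$ has slope $\frac12\#\{j:t_j>r\}-\frac{11}{18}$. This is positive for $r<t_2$ and negative for $r>t_2$. ∎

### A6. Proof of Proposition 5

Choose units so that $2/(9\beta)=1$. Then $\beta=2/9$ and $r\le1/2$. The proposed net profits are $2/9$ for firm 1 and $1/9$ for firm 2.

Consider a firm with a quality lead $a\ge0$ over a rival that is at the top of every menu. Its advantage is $a\theta-\sum b_jw_j$, with $0\le b_j\le r$. We claim that its revenue $\pi$ is at most $\frac29(1+a^2)$.

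If $\sum b_j\le a$, then $\pi\le\frac49a\le\frac29(1+a^2)$. Otherwise Eq. A.7 applies. If the claim failed, we would have

$$16\pi(\pi-r/9)>\tfrac{16}{27}+\tfrac{112}{81}a^2>a^2+\tfrac a2\ge a(a+r),$$

which contradicts Eq. A.7.

So firm 1, choosing $q_1=a$, nets at most $2/9$. If firm 2 chooses $q_2=1+a$, its cost $\frac29(1+a)^2$ is at least its revenue. If it chooses $q_2\le1$, its revenue is at most $1/9$ by Eq. 4.3, with $\theta$ treated as one more need. ∎

### A7. Proof of Theorem 2

The case $r=0$ is trivial. Rescale so that $Ew_{ij}=1$ and $r=1$, and let $\tau^2$ be the variance of $w_{ij}$. Put $\ell_{ij}=t_j(1-\xi_{ij})\in[0,1]$ and $L_i=\sum_j\ell_{ij}$. Then

$$Z=\sum_j(\ell_{2j}w_{2j}-\ell_{1j}w_{1j}),\qquad m=L_2-L_1,\qquad\sigma^2\le2\tau^2(L_1+L_2).$$

Each summand is log-concave, and its support is an interval containing $0$. So either $Z=0$ or Lemma 1 applies. Payoffs are continuous and menus are compact, so a mixed equilibrium exists (Glicksberg, 1952).

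We use two bounds when $m\ge0$:

$$\Pi(Z)\ge m/e,\qquad\Pi(-Z)\le5\sigma. \tag{A.8}$$

For the first, firm 1 can charge $m$. The second follows from Eq. A.1: either $M\ge0$ and $p_2$ is the lower price, or $|M|\le\sigma$.

#### A7.1. A firm that is far behind earns almost nothing

Let $\varepsilon(L)$ be the supremum of $\Pi(-Z)$ over all $n$ and all $\ell_{ij}\in[0,1]$ with $L_2\ge L$ and $L_1\le L_2/2$. We show that $\varepsilon(L)\to0$ as $L\to\infty$.

Take any such sequence with $L_2\to\infty$. Then $m\to\infty$ and $\sigma^2\le6\tau^2m$. Eventually $M>0$, so $p_2\le3.5\sigma$. Since $p_1\ge\Pi(Z)\ge m/e$, eventually $z\ge m/3$. Eq. 3.3 gives $f(z)\le1/z$, and therefore

$$\Pi(-Z)=p_2^2f(z)\le\frac{3p_2^2}m,\qquad F(z)=p_2f(z)\le\frac{3p_2}m\to0.$$

Along any subsequence with $\sigma$ bounded, $\Pi(-Z)\to0$.

Now suppose $\sigma\to\infty$. The summands of $Z$ are log-concave with bounded variances. So Lyapunov's theorem shows that $(Z-m)/\sigma$ converges to a standard normal variable, with distribution function $\Phi$.

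Fix $T>0$. Since $F(z)\to0$, eventually $z\le m-(T+1)\sigma$. As $f/F$ is nonincreasing and equals $1/p_2$ at $z$,

$$\frac\sigma{p_2}\ge\ln\frac{F(m-T\sigma)}{F(m-(T+1)\sigma)}\longrightarrow\ln\frac{\Phi(-T)}{\Phi(-T-1)}.$$

This limit is unbounded in $T$, so $p_2/\sigma\to0$. Thus $\Pi(-Z)\le18\tau^2(p_2/\sigma)^2\to0$.

#### A7.2. Equilibrium profits are bounded below

Fix an equilibrium. Let $v$ be firm 2's payoff and $\Lambda=EL_1$. By explaining everything, firm 2 earns at least $\Lambda/e$, by Eq. A.8.

It can instead withhold only one feature $k$ of reach $1$, with $\ell_{2k}=1$. Whenever $L_1\le1/2$, this gives $m\ge1/2$, so $p_1\ge1/(2e)>1/6$. It also gives $Z\le w_{2k}$. By charging $1/12$, firm 2 then earns at least

$$c=\tfrac1{12}\Pr(w_{2k}<1/12)>0.$$

Markov's inequality yields $v\ge c(1-2\Lambda)$. Together with $\Lambda\le ev$, this gives $v\ge c/(1+2ec)$. The same bound holds for firm 1.

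#### A7.3. Conclusion of the proof

Let $\bar L$ be the largest value of $L_i$ on the supports of the two strategies, and say that firm 2 attains it. We may assume $\bar L>0$. By continuity, that choice earns $v$.

Against $L_1\le\bar L/2$, it earns at most $\varepsilon(\bar L)$. Against $L_1\in(\bar L/2,\bar L]$, Eq. A.8 shows that it earns at most $10\tau\sqrt{\bar L}\le20\tau L_1/\sqrt{\bar L}$. Taking expectations and using $\Lambda\le ev$,

$$v\left(1-\frac{20e\tau}{\sqrt{\bar L}}\right)\le\varepsilon(\bar L).$$

Since $v\ge c/(1+2ec)$ and $\varepsilon(L)\to0$, this bounds $\bar L$ by a constant that depends only on the law in (L). ∎

## References

Ansari, A., Economides, N., Steckel, J., 1998. The max-min-min principle of product differentiation. *Journal of Regional Science* 38.

Bakos, Y., Brynjolfsson, E., 1999. Bundling information goods: Pricing, profits, and efficiency. *Management Science* 45.

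Barigozzi, F., Ma, C.A., 2018. Product differentiation with multiple qualities. *International Journal of Industrial Organization* 61, 380–412.

Bobkov, S.G., 1999. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* 27.

Caplin, A., Nalebuff, B., 1991. Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* 59.

Glicksberg, I.L., 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3.

Irmen, A., Thisse, J.-F., 1998. Competition in multi-characteristics spaces: Hotelling was almost right. *Journal of Economic Theory* 78.

Lauga, D.O., Ofek, E., 2011. Product positioning in a two-dimensional vertical differentiation model: The role of quality costs. *Marketing Science* 30.

Lovász, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.

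Mohammadi, B., Malik, N., Derdenger, T., Srinivasan, K., 2022. Regulating eXplainable Artificial Intelligence (XAI) may harm consumers. arXiv:2209.03499. Revised version in *Marketing Science*, doi:10.1287/mksc.2022.0396.

Saumard, A., Wellner, J.A., 2014. Log-concavity and strong log-concavity: A review. *Statistics Surveys* 8.

Shaked, A., Sutton, J., 1982. Relaxing price competition through product differentiation. *Review of Economic Studies* 49, 3–13.

Vandenbosch, M.B., Weinberg, C.B., 1995. Product and price competition in a two-dimensional vertical differentiation model. *Marketing Science* 14.

Zhou, J., 2017. Competitive bundling. *Econometrica* 85.
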